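\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vl}{\underline{v}}
\newcommand{\vh}{\overline{v}}
\newcommand{\ml}{\underline{m}}

\title{Costly switching harms consumers in symmetric log-concave markets with five or more sellers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symmetric firms sell differentiated goods over an infinite horizon. Each period, consumers draw independent valuations from a log-concave density, may exit, and pay a common cost if they change sellers. This cost can push prices far below their frictionless level. Nevertheless, with five or more firms, every symmetric stationary pure equilibrium yields strictly less consumer surplus and total surplus than costless switching does. This holds for every positive switching cost and every discount factor, with or without price discrimination between own and rivals' customers. Five is sharp: with two, three or four discriminating firms, a switching cost can raise consumer surplus.
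\end{abstract}

A household that changes its bank, insurer or phone company spends time and money on the change. Regulators often try to remove this \emph{switching cost}, but theory gives them two reasons to hesitate. The cost drives some would-be switchers out of the market, and sellers may answer this exit by cutting prices. The cost also makes a customer won today valuable tomorrow, so sellers cut prices to invest in customers. Price cuts of both kinds have been argued to be more likely when sellers are many \citep{heinsalu,pearcy}.

Lower prices do not settle the regulator's question. Consumers also pay the switching cost, or put up with a worse product to avoid it. What matters is whether the price cut can cover these losses.

This paper shows that in a standard symmetric market, it cannot once there are five sellers. The environment is the oligopoly of \cite{heinsalu} with symmetric firms, repeated over an infinite horizon so that exit and investment are both present. Valuations are independent across firms and periods and have any log-concave density. With at least five firms, every symmetric stationary pure equilibrium with a positive switching cost has strictly lower consumer surplus and total surplus than the market with none (Theorem~\ref{thm:main}). The size of the cost, the discount factor and the amount of exit are unrestricted. Firms may charge a uniform price or a separate price to switchers. In the latter case an equilibrium always exists, and the consumer surplus result fails with two, three or four firms (Theorem~\ref{thm:sharp}).

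The number five comes from an extreme case. Suppose switching is almost prohibitively costly and firms are very patient. Competition for customers can then drive the price to marginal cost, but each consumer is in effect confined to one product. She gains the markup and loses the choice. With four firms the markup can be worth more than the choice. With five it cannot, for any log-concave density and any amount of exit. The proof links intermediate switching costs to this extreme case through a concavity property of demand along a consumer's indifference curve.

\textbf{Empirical relevance}

The conclusion requires no estimate of the switching cost, the discount factor or the valuation density, beyond its log-concavity. In markets that fit the model, evidence that a switching cost lowers prices is no reason to keep the cost if five sellers compete. Markets with unequal firms or persistent tastes are outside the model.

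\subsection*{Literature}

The starting point is \cite{heinsalu}, who proposes buyer exit as a reason why costlier switching strengthens competition in a one-shot market. The present paper keeps his demand system and asks whether consumers can gain. None of his results is used, and Section~\ref{sec:extensions} corrects one of them.

\textbf{Multiperiod markets.}
The investment motive goes back to \cite{klemperer}. \cite{dube} find numerically that moderate switching costs lower steady-state prices. \cite{cabral} obtains such price cuts analytically in a duopoly that discriminates between own and rival customers. The discrimination regime below is his, extended to many firms and exit. \cite{arie} study small switching costs and note that firms may cut prices to compensate marginal switchers. \cite{rhodes} solves a duopoly in which switching costs sometimes benefit consumers. \cite{pearcy} finds in an overlapping generations model that switching costs lower prices when firms are numerous.

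\cite{chen} derive the steady-state uniform price of a firm whose rivals keep their prices constant, and show that it bounds the Markov price from below for small switching costs in a logit duopoly. The uniform pricing case of Lemma~\ref{lem:floor} follows from their formula. These papers treat duopoly, small switching costs or a particular demand system. The new result here is a threshold for consumer harm that is common to all switching costs, discount factors and log-concave densities.

\textbf{Countervailing forces.}
Other frictions can also lower prices. Search costs do so when prices are advertised \citep{choi}. Consumers can gain from coarse information \citep{armstrong} or from a platform that mismatches them based on their valuations \citep{li}. Those two instruments distort choice without making consumers pay a direct cost, unlike the friction studied here.

\textbf{Other related work.}
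The frictionless market is that of \cite{perloff}. The use of log-concavity follows \cite{caplin}. Writing the demand slope in terms of $f'/f$ is a familiar step in comparative statics on the number of firms \citep{anderson}. Without exit, the comparison of the markup with the value of choice also arises in the many-product limit of competitive bundling in \cite{zhou}, where the threshold number of firms depends on the distribution. Lemma~\ref{lem:five} gives a universal threshold and allows exit. It is similar in spirit to \cite{bulow}, in that a little competition beats an ideal arrangement with less.

Section~\ref{sec:model} describes the market, Section~\ref{sec:results} proves the two theorems, and Section~\ref{sec:extensions} treats variants of the model.

\section{Repeated buying with costly switching}
\label{sec:model}

There are $n\ge2$ firms with marginal cost $c$ and discount factor $\delta\in[0,1)$. Write $k=n-1$. Each of a unit mass of consumers starts a period attached to a \emph{home firm}. Initially the consumers are divided equally among the firms.

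In each period, the firms set prices simultaneously and each consumer privately draws a valuation for each firm. Valuations are independent across firms, periods and consumers. They have a log-concave density $f$, taken to be right-continuous, with cdf $F$ and $S=1-F$. The support has endpoints $\vl<\vh$, possibly infinite, and $c<\vh$.

A consumer sees all prices and has three options. She may \emph{stay}, buying from her home firm and receiving valuation minus price. She may \emph{switch}, buying from another firm at the extra cost $s>0$, after which that firm is her home firm. She may \emph{exit} for the period, receiving zero and keeping her home firm. Consumers maximise their current payoff. A forward-looking consumer who expects equilibrium prices in the future does the same, because her future payoff does not depend on which firm is her home.

Under \emph{discrimination}, a firm charges $p_1$ to its own customers and $p_2$ to those of its rivals. Under \emph{uniform pricing}, it must set $p_1=p_2$. Prices may be below cost.

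\begin{defi}
\label{def:eq}
An equilibrium of a pricing regime is a feasible pair $(p_1,p_2)$ such that, if all rivals charge it in every period, then charging it in every period maximises a firm's discounted profit among all feasible price sequences.
\end{defi}

Equilibria are thus symmetric, stationary and pure. Under discrimination they are Markov perfect, with a consumer's home firm as the state. Under uniform pricing, rivals do not react to market shares, which Section~\ref{sec:extensions} relaxes. Uniform pricing with $\delta=0$ is the symmetric case of \cite{heinsalu}.

Consumer surplus is net of switching costs, and total surplus adds industry profit. Both are constant over time and are measured per period. The \emph{benchmark} is the symmetric one-shot equilibrium with $s=0$, repeated every period.

\section{The surplus response to the switching cost}
\label{sec:results}

Let $x=p_1$ and $y=p_2+s$ be the full prices of staying and switching. Let $v$ be a consumer's valuation for her home firm and $w$ her highest valuation for the other $k$ firms. Consumer surplus is
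\[
W(x,y)=\E\max\{0,\;v-x,\;w-y\}.
\]
The probabilities of staying and switching are
\begin{align*}
A&=-\partial_xW=\int_0^\infty f(x+u)F(y+u)^k\,du,\\
B&=-\partial_yW=\int_0^\infty kf(y+u)F(y+u)^{k-1}F(x+u)\,du,
\end{align*}
and output is $Q=A+B=1-F(x)F(y)^k$. The densities of consumers on the stay--exit, switch--exit and stay--switch margins are, respectively,
\begin{gather*}
g=f(x)F(y)^k,\qquad K=kf(y)F(y)^{k-1}F(x),\\
J=\int_0^\infty kf(x+u)f(y+u)F(y+u)^{k-1}du.
\end{gather*}
A firm that raises its price loses sales to its own customers at rate $a$ and to those of a rival at rate $b/k$, where
\[
a=g+J,\qquad b=K+J+k(k-1)\int_0^\infty f(y+u)^2F(y+u)^{k-2}F(x+u)\,du.
\]
Also, $\partial_yA=\partial_xB=J$ and $\partial_yB=-(K+J)$, as right derivatives. Let $M=a+b$ be the total marginal demand. Let $R=J+b=M-g$ be the part of it for which a lost sale is also a lost future customer.

A subscript $t$ denotes evaluation at $x=y=t<\vh$. Thus
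\[
Q_t=1-F(t)^n,\qquad M_t=nf(t)F(t)^k+nk\int_t^\infty f^2F^{k-1},\qquad \mu_t:=\frac{Q_t}{M_t}.
\]

By the theorem of \cite{prekopa}, integrating a log-concave function over some of its variables gives a log-concave function of the rest. Hence $F$ and $S$ are log-concave, so $r=f/F$ decreases and $h=f/S$ increases. Likewise $A$ and $B$ are jointly log-concave in $(x,y)$, and a firm's demand from a rival's customers is log-concave in its own price. Monotonicity is weak unless stated otherwise.

Call $f$ \emph{smooth} if it is the convolution of a log-concave density and a normal density. Then $f$ is positive and $\phi=-f'/f$ is increasing. It suffices to prove weak inequalities among the demand terms for smooth $f$. Indeed, convolve a general $f$ with a centred normal density whose variance tends to zero. The resulting densities are uniformly bounded and converge to $f$ in $L^1$, and locally uniformly away from $\vl$ and $\vh$. So $W$ converges uniformly, $\mu_t$ converges locally uniformly on $t<\vh$, and the other terms converge unless $x$ or $y$ is an endpoint of the support. Endpoints are reached by taking limits along $(x+\eta,y+\eta)$ as $\eta\downarrow0$.

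The first lemma collects the properties of demand. Its idea is that marginal demand is the expectation of $\phi$ at the valuation of the good bought, so at a given output it is largest when the allocation is efficient.

\begin{lemma}
\label{lem:demand}
(i) $\mu_t$ is continuous in $t$, decreases in $t$ and in $n$, and satisfies $\mu_th(t)\le1$.

(ii) If $x\le y$, then $B\le kA$ and $aB\le bA$. If $x\ge y$, both inequalities are reversed.

(iii) If $f$ is smooth, then $\phi(t)\le1/\mu_t$, the function $R$ increases in $x$ on $x\le y$, and for all $x,y,t$,
\begin{equation}
\label{eq:M}
M(x,y)\le M_t+\phi(t)\,[Q(x,y)-Q_t].
\end{equation}
\end{lemma}

\begin{proof}
Continuity of $\mu_t$ is clear from its formula. For the rest, let $f$ be smooth. Integration by parts gives
\begin{gather*}
a=\E[\phi(v);\text{stay}],\qquad b=\E[\phi(w);\text{switch}],\\
R=\E[\phi(w)-\phi(v);\text{switch}].
\end{gather*}

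(i) With $v^*=\max\{v,w\}$, these give $1/\mu_t=\E[\phi(v^*)\mid v^*\ge t]$. The conditional distribution increases in $t$ and $n$ in the likelihood ratio order. For $n=1$ the expectation is $h(t)$.

(ii) The first inequality follows from
\[
kA-B=k\int_0^\infty[r(x+u)-r(y+u)]F(x+u)F(y+u)^kdu.
\]
Let $z=y-x$. The ratios $a/A$ and $b/B$ are the means of $\phi(u)$ under densities proportional to
\[
f(u)F(u+z)^k\mathbf 1_{\{u\ge x\}}\quad\text{and}\quad f(u)F(u-z)F(u)^{k-1}\mathbf 1_{\{u\ge y\}}.
\]
Since $F$ is log-concave, the second dominates the first in the likelihood ratio order if $z\ge0$, and the first dominates if $z\le0$.

(iii) The bound on $\phi(t)$ follows from the formula in (i). The switching event $\{w\ge y,\ w\ge v+y-x\}$ grows with $x$, and $\phi(w)\ge\phi(v)$ on it when $x\le y$. Finally, if $\hat v$ is the valuation of the good bought, then
\[
M-\phi(t)Q=\E[\phi(\hat v)-\phi(t);\text{buy}]\le\E[\phi(v^*)-\phi(t);v^*\ge t],
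\]
and the right side is $M_t-\phi(t)Q_t$.
\end{proof}

The benchmark price $p^*$ solves $p^*-c=\mu_{p^*}$. By Lemma~\ref{lem:demand}(i), $t-c-\mu_t$ strictly increases in $t$ and has a unique zero in $(c,\vh)$. Log-concavity of demand makes the first order condition sufficient.

The next lemma limits how much firms invest in customers. A customer is valuable only because she will pay a markup, so investment cannot remove the markup while customers still switch. For $B>0$, define
\[
\ml(x,y)=\left[\frac gQ+\frac{kR}{nB}\right]^{-1}.
\]
Let $\Delta$ be a firm's discounted profit from one of its own customers minus that from a customer of a rival. Write
\[
\gamma=\delta\Delta,\qquad m=p_1-c,\qquad m_i=p_i-c+\gamma\ \ (i=1,2),\qquad \overline m=\frac{km_1+m_2}{n}.
\]

\begin{lemma}
\label{lem:floor}
Consider an equilibrium of either regime. If $B=0$, then $x\ge p^*$. If $B>0$, then $x<y$, $p_2\le p_1$, $\Delta\ge0$ and $m\ge\ml(x,y)$.
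\end{lemma}

\begin{proof}
The two discounted profits, multiplied by $1-\delta$, are $mA-\gamma B$ and $m_2B/k$. These are also the objectives in a one-period deviation, with $\gamma$ held fixed. Subtracting,
\begin{equation}
\label{eq:value}
(1-\delta)\Delta=mA-\gamma B-\frac{m_2B}{k}=mQ-\frac{nB}{k}\,\overline m.
\end{equation}
In particular, $\Delta$ has the sign of $mA-m_2B/k$. Raising both prices for one period is unprofitable, so
\begin{equation}
\label{eq:foc}
Q\le mg+m_1J+m_2b.
\end{equation}

If $B=0$, then $J=b=0$, and~\eqref{eq:foc} gives $S(x)\le Q\le mg$. Either $x\ge\vh$, or $m\ge1/h(x)\ge\mu_x$. In both cases $x\ge p^*$.

Let $B>0$. It is enough to show that $x<y$, $m_2\le m_1$ and $\Delta\ge0$. Given these, $J\le b$ implies $m_1J+m_2b\le\overline mR$, and~\eqref{eq:value} implies $\overline m\le kmQ/(nB)$. Substituting both in~\eqref{eq:foc} yields $m\ge\ml$.

Under uniform pricing, $y=x+s$ and $m_1=m_2$. Also $m\ge0$, because a firm can price at cost. By~\eqref{eq:value} and Lemma~\ref{lem:demand}(ii), $(1-\delta+\delta nB/k)\Delta=m(A-B/k)\ge0$.

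Under discrimination, each price can be raised separately, so
\begin{equation}
\label{eq:foc2}
A\le ma+\gamma J=m_1a-\gamma g,\qquad B\le m_2b.
\end{equation}
Thus $m_2,b>0$, and $a>0$ whenever $A>0$. A firm's demand has a kink only if its full price is an endpoint of the support and all competing full prices exceed $\vl$. So the first condition in~\eqref{eq:foc2} is an equality if $x\ge y$ and $A>0$, and the second is an equality if $y>x$.

Suppose $x\ge y$, so that $m_1\ge m_2+s$. If $A=0$, then $\gamma\le0$. The home firm's objective equals $m_1A-\gamma Q$, and cutting its price to $y$ strictly raises it. Hence $A>0$, and Lemma~\ref{lem:demand}(ii) gives $A/a\le B/b\le m_2$. If $\gamma\le0$, then $m_1\le A/a\le m_2$, a contradiction. If $\gamma>0$, then $m\le A/a\le m_2$ and $A\le B/k$. This gives $\Delta\le0$, again a contradiction.

Therefore $x<y$, $B\le kA$ and $m_2=B/b\le A/a$. If $\Delta<0$, then~\eqref{eq:foc2} gives $m\ge A/a\ge m_2$, which implies $\Delta\ge0$. So $\Delta\ge0$, and~\eqref{eq:foc2} gives $m_1\ge A/a\ge m_2$.
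\end{proof}

The main theorem applies to every equilibrium that exists. Under discrimination, existence needs no further assumptions.

\begin{lemma}
\label{lem:exist}
Under discrimination, an equilibrium exists.
\end{lemma}

\begin{proof}
Let $p^m$ maximise $(p-c)S(p)$, with value $\pi^m$. Let $\overline\gamma=\delta\pi^m/(1-\delta)$, and take $\gamma\in[0,\overline\gamma]$.

The home firm's objective has right derivative $A(1-ma/A-\gamma J/A)$ where $A>0$, and is constant where $A=0$. The ratio $a/A$ increases in $x$ and is at least $h(x)$. The ratio $J/A$ is the mean of $kr(y+u)$ under a density proportional to $f(x+u)F(y+u)^k$ on $u>0$, so it also increases in $x$. The objective is therefore quasiconcave above $c$ and decreasing above $p^m$. A rival's objective is nonpositive below $c-\gamma$, log-concave above it, and likewise decreasing above $p^m$.

On $[c,p^m]\times[c-\overline\gamma,p^m]\times[0,\overline\gamma]$, map $(p_1,p_2,\gamma)$ to the home firm's best responses in $[c,p^m]$, a rival's best responses in $[c-\gamma,p^m]$, and the number
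\[
\frac{\delta}{1-\delta}\left(mA-\gamma B-m_2^+B/k\right)^+.
\]
Kakutani's theorem gives a fixed point, at which $p_2$ is globally optimal.

If $\gamma>0$ at the fixed point, then $mA>0$. Optimality against small price cuts gives $\gamma J/A\le1$ at $p_1$, hence at all lower prices. So the home firm's objective increases below $c$, and $p_1$ is globally optimal. If $\gamma=0$, the prices are an equilibrium for $\delta=0$. Then $mA-m_2B/k\ge0$, trivially if $B=0$ and by Lemma~\ref{lem:floor} otherwise. In both cases $\gamma=\delta\Delta$ with $\Delta$ as in~\eqref{eq:value}, and the one-shot deviation principle applies.
\end{proof}

To measure consumer surplus, define the \emph{equivalent price} $t$ by $W_t=W(x,y)$. Consumers are worse off than in the benchmark exactly when $t>p^*$. For a given $t$, define $L=L(t)>0$ by
\[
W(t-L,\infty)=W_t.
\]
This is the discount at the home firm that compensates a consumer for losing access to all other firms. The next lemma shows that a consumer who needs only part of this discount must still switch often.

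\begin{lemma}
\label{lem:concave}
Let $f$ be smooth and fix $t$. For $\xi\in[0,L)$, let $y(\xi)$ solve $W(t-\xi,y(\xi))=W_t$. Then $B(t-\xi,y(\xi))$ is concave in $\xi$. Consequently,
\begin{equation}
\label{eq:chord}
\frac{nB}{k}\ge\left(1-\frac\xi L\right)Q_t.
\end{equation}
\end{lemma}

\begin{proof}
Dots denote derivatives in $\xi$. With $N=K+J$,
\[
\dot y=\frac AB,\qquad \dot A=a+\frac{JA}{B},\qquad \dot B=-J-\frac{NA}{B}.
\]
Since $\log B$ is concave in $(x,y)$ and $x$ is linear in $\xi$, the second derivative of $\log B$ along the curve is at most $-N\ddot y/B$. Therefore
\[
B\ddot B\le\dot B^2-N\left(\dot A-\frac{A\dot B}{B}\right)=-J\dot B-N\dot A=J^2-Na\le0,
\]
because $N\ge J$ and $a\ge J$. The bound~\eqref{eq:chord} follows since $B\ge0$ on $[0,L)$ and $B=kQ_t/n$ at $\xi=0$.
\end{proof}

The number of firms now enters. With five or more, the value of choice $L$ exceeds the markup. At $t=p^*$, this says that consumers prefer the benchmark to a single product sold at marginal cost.

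\begin{lemma}
\label{lem:five}
Let $f$ be smooth and $n\ge5$. Then $L\ge1.004\,\mu_t$ for every $t$. If $\phi(t)<0$, then $L\ge1.08\,\mu_t$.
\end{lemma}

\begin{proof}
Let $u=F(t)$, $q=1-u$ and $G_t=W_t-W(t,\infty)=\int_t^\infty(F-F^n)$. Then $L\ge\kappa\mu_t$ if and only if
\[
\frac{G_t}{\mu_t}\ge\int_0^\kappa S(t-\mu_tz)\,dz.
\]
Since $S$ is log-concave and $\mu_th(t)\le1$, the integrand is at most $qe^z$. If $\phi(t)<0$, then $f\le f(t)$ below $t$, so the integrand is at most $q(1+z)$. It suffices to show that $G_t/\mu_t$ is at least as large as both
\[
T_1=\int_0^{1.004}\min\{1,qe^z\}\,dz,\qquad T_2=\int_0^{1.08}\min\{1,q(1+z)\}\,dz.
\]

Since $G_t/\mu_t$ increases in $n$, take $n=5$. Then $M_t=5f(t)u^4+20\int_t^\infty f^2F^3$. Because $F/f$ increases, $f(t)G_t\ge u\int_u^1(1-z^4)\,dz$. By the Cauchy--Schwarz inequality,
\[
G_t\int_t^\infty f^2F^3\ge I(u)^2,\qquad I(u):=\int_u^1z^2\sqrt{1-z^4}\,dz.
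\]
Together these give
\begin{equation}
\label{eq:Gamma}
\frac{G_t}{\mu_t}\ge\frac{\Gamma(u)}{1-u^5},\qquad \Gamma(u):=u^5(4-5u+u^5)+20I(u)^2.
\end{equation}
What remains is an inequality in one variable.

\emph{Case $u\ge0.55$.} The function $\vartheta(z)=\sqrt{(1-z^{4/3})/(1-z)}$ is increasing and concave on $[0,1]$, because $\vartheta(z)^2=\frac43\int_0^1(z+\eta(1-z))^{1/3}d\eta$. Bounding it below by its chord on $[u^3,1]$,
\[
I(u)=\frac13\int_{u^3}^1\sqrt{1-z}\,\vartheta(z)\,dz\ge\frac29(1-u^3)^{3/2}\left[\frac35\vartheta(u^3)+\frac25\vartheta(1)\right].
\]
Here $\vartheta(u^3)>1.0439$ and $\vartheta(1)>1.1547$, so $20I(u)^2\ge1.169(1-u^3)^3$. Hence
\begin{align*}
\frac{\Gamma(u)-1.73q(1-u^5)}{q^2}\ge{}&-0.561+0.608u+1.777u^2-0.561u^3-2.899u^4\\
&+0.493u^5+0.662u^6+0.831u^7+u^8.
\end{align*}
Expand this polynomial in powers of $u-0.55\in[0,0.45]$. The first three coefficients exceed $0.016$, $0.83$ and $-1.03$, and the others are positive. So the polynomial is positive and $G_t/\mu_t\ge1.73q$. This suffices, because $T_1\le(e^{1.004}-1)q<1.73q$ and $T_2\le1.6632q$.

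\emph{Case $u\le0.55$.} Let $T=1.08-\frac12(u^2+u^3+u^4+u^5+u^6)$. Bound the integrand of $T_2$ by $q(1+z)$ up to $z=u+u^2+u^3<1.08$, and by $1$ afterwards. This gives $T_2\le1.08-\frac12(u^2+\dots+u^7)\le T$. Also
\[
T_1=1.004+u+\ln(1-u)\le T-0.076+\frac{u^3}{6}+\frac{u^4}{4}+\frac{3u^5}{10}+\frac{u^6}{3}\le T,
\]
since the four powers of $u$ sum to less than $0.075$.

In terms of the beta function, $I(0)=\frac14\mathrm B(\frac34,\frac32)>0.2396$. So $I(u)\ge0.2396-u^3/3>0$ and
\[
\Gamma(u)\ge\Gamma_0(u):=1.148-3.195u^3+4u^5-2.78u^6.
\]
On $[0,0.55]$, $\Gamma_0$ decreases and stays above $0.74$. By~\eqref{eq:Gamma}, $G_t/\mu_t\ge\Gamma_0(u)+0.74u^5$. Using $u^6\le0.55u^5$,
\[
\frac{G_t}{\mu_t}-T\ge u^3\left[\frac{0.068}{u^3}+\frac{0.5}{u}+0.5u+3.98u^2-2.695\right].
\]
The bracket is convex. At $u=0.5$ it has value $0.094$ and slope $-0.784$, so it is positive on $(0,0.55]$.
\end{proof}

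The last lemma combines these bounds. Along an indifference curve, the lowest markup that firms could charge falls by less than the discount that consumers need. Exit is what makes three cases necessary, because output varies along the curve.

\begin{lemma}
\label{lem:key}
Let $n\ge5$, $x<y$ and $B(x,y)>0$. Let $t\in(x,y)$ be the equivalent price, $\xi=t-x$ and $\theta=\xi/\mu_t$. Then
\begin{equation}
\label{eq:key}
\ml(x,y)\ge\mu_t\min\{e^{-\theta},\,1-0.997\,\theta\}>\mu_t-\xi.
\end{equation}
\end{lemma}

\begin{proof}
The second inequality holds because $\theta>0$. For the first, the equivalent price converges under smoothing, since $W_t$ strictly decreases on $t<\vh$. So let $f$ be smooth, and put $\lambda=\xi/L<1$. Lemma~\ref{lem:demand}(ii) gives $nB/k\le Q$. With~\eqref{eq:chord},
\begin{equation}
\label{eq:simple}
\ml\ge\frac{nB}{kM}\ge\frac{(1-\lambda)Q_t}{M}.
\end{equation}

\emph{Case 1: $\phi(t)(Q-Q_t)\le0$.} By~\eqref{eq:M}, $M\le M_t$. So $\ml\ge(1-\lambda)\mu_t$, and Lemma~\ref{lem:five} gives $\lambda\le\theta/1.004<0.997\theta$.

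\emph{Case 2: $\phi(t)>0$ and $Q>Q_t$.} Let $\hat g=f(t)F(y)^k$. Log-concavity and $\phi(t)\le1/\mu_t$ give $f(x)\le e^\theta f(t)$, so $g\le e^\theta\hat g$. Since $Q(t,y)\le Q_t$, Lemma~\ref{lem:demand}(iii) gives
\[
0\le R(x,y)\le R(t,y)=M(t,y)-\hat g\le M_t-\hat g.
\]
By~\eqref{eq:chord},
\[
\frac1{\ml}\le\frac{e^\theta\hat g}{Q_t}+\frac{M_t-\hat g}{(1-\lambda)Q_t}\le\frac1{\mu_t}\max\left\{e^\theta,\frac1{1-\lambda}\right\},
\]
and again $\lambda<0.997\theta$.

\emph{Case 3: $\phi(t)<0$ and $Q<Q_t$.} Along the curve of Lemma~\ref{lem:concave}, define $\tau\in[x,y]$ by $F(\tau)^n=F(x)F(y)^k$, so that $Q_\tau=Q$. By~\eqref{eq:M}, $M\le M_\tau$. The plan is to bound first $\tau-t$ and then the growth of $M_\tau$.

Since $r$ decreases,
\[
nr(\tau)\dot\tau=kr(y)\frac AB-r(x)\le r(\tau)\left(\frac{kA}{B}-1\right),
\]
so $\dot\tau\le kQ/(nB)-1$. Wherever $\tau\ge t$, output satisfies $Q\le Q_t$, and~\eqref{eq:chord} gives $\dot\tau\le(1-\xi/L)^{-1}-1$. Integrate from the last point at which $\tau=t$ and use $-\ln(1-\lambda)\le\lambda/\sqrt{1-\lambda}$:
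\begin{equation}
\label{eq:tau}
\begin{split}
(1-\lambda)(\tau-t)&\le(1-\lambda)L\,[-\ln(1-\lambda)-\lambda]\\
&\le\xi\left[\sqrt{1-\lambda}-(1-\lambda)\right]\le\frac\xi4.
\end{split}
\end{equation}

With $f$ and $F$ evaluated at $\tau$, log-concavity of $F$ gives $dM_\tau/d\tau=nf'F^k\le nf^2F^{k-1}$. Lemma~\ref{lem:demand}(i) gives $M_\tau\ge f\sum_{j=0}^kF^j$. Therefore
\[
-\frac{d}{d\tau}\frac1{M_\tau}\le n\left(\sum_{j=0}^kF^{\,j-(k-1)/2}\right)^{-2}.
\]
Write $F=e^{-z}$ and pair the terms $j$ and $k-1-j$. The sum is at least
\[
k+\frac{(n-2)^2z^2}{4}+1-\frac{nz}{2}\ge n-\frac{n^2}{4(n-2)^2}\ge n-0.7.
\]
Since $n/(n-0.7)^2<0.28$ for $n\ge5$, it follows that $1/M_\tau\ge1/M_t-0.28(\tau-t)$. By~\eqref{eq:simple}, \eqref{eq:tau}, $Q_t\le1$ and Lemma~\ref{lem:five},
\[
\ml\ge(1-\lambda)\mu_t-0.07\xi\ge\mu_t\left(1-\frac{\theta}{1.08}-0.07\theta\right)\ge\mu_t(1-0.997\theta).\qedhere
\]
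\end{proof}

The main theorem follows.

\begin{thm}
\label{thm:main}
Let $n\ge5$. For every log-concave $f$, $c<\vh$, $\delta\in[0,1)$ and $s>0$, under uniform pricing or discrimination, every equilibrium in the sense of Definition~\ref{def:eq} has strictly lower consumer surplus and strictly lower total surplus than the benchmark.
\end{thm}

\begin{proof}
If $B=0$, then $x\ge p^*$ by Lemma~\ref{lem:floor}, and consumer surplus is $W(x,\infty)<W_{p^*}$. If $B>0$, then by Lemmas~\ref{lem:floor} and~\ref{lem:key} the equivalent price satisfies
\[
t-c=m+\xi\ge\ml+\xi>\mu_t.
\]
Hence $t>p^*$ and $W(x,y)=W_t<W_{p^*}$.

For total surplus, suppose first that $x<p^*$. Then $B>0$, $m>0$, $p_2\le p_1$ and $x<y$, so industry profit is at most $mQ_x$. Let $\eta=(p^*-x)/\mu_{p^*}$. For $p\le p^*$, $-dQ_p/dp=nf(p)F(p)^k\le M_p\le Q_p/\mu_{p^*}$. Thus
\[
mQ_x\le(1-\eta)e^\eta\mu_{p^*}Q_{p^*}\le\mu_{p^*}Q_{p^*}.
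\]
Profit does not rise, so total surplus falls.

Suppose instead that $x\ge p^*$. Then every good bought is valued at $p^*>c$ or more. The benchmark gives each consumer with $v^*\ge p^*$ her best good at no switching cost, so it creates at least as much surplus from each consumer. The difference is strict. If $B>0$, switching costs are paid. If $B=0$, consumers with $w>\max\{v,p^*\}$ do not obtain their best good.
\end{proof}

The trade-off behind Theorem~\ref{thm:main} is easiest to see when exit is impossible. Then $Q=1$, $g=K=0$, and the other demand terms are their limits as $x,y\to-\infty$ with $z=y-x$ fixed. The value of choice and the benchmark markup are
\[
G=\E v^*-\E v=\int(F-F^n),\qquad \mu=\left[nk\int f^2F^{k-1}\right]^{-1}.
\]
Measure lock-in by $\rho=1-nB/k$, the amount by which a firm's probability of selling to its own customer exceeds that of selling to a rival's customer. Lock-in $\rho$ costs consumers at least the fraction $\rho$ of the value of choice. It returns at most the fraction $\delta\rho$ of the markup.

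\begin{prop}
\label{prop:covered}
Suppose exit is impossible and $n\ge2$. In every equilibrium of either regime, $m\ge(1-\delta\rho)\mu$, and consumer surplus exceeds its benchmark level by at most $\rho(\delta\mu-G)$. Consumers can therefore gain only if
\[
\delta>\frac G\mu\ge nk\left(\int_0^1\sqrt{u^k(1-u^k)}\,du\right)^2.
\]
The right side is $\pi^2/32$, $2/3$, about $0.941$ and about $1.148$ for $n=2,3,4,5$.
\end{prop}

\begin{proof}
Condition~\eqref{eq:foc} now forces $B>0$, and the rest of the proof of Lemma~\ref{lem:floor} is unchanged. Monotonicity of $R$ gives $R\le1/\mu$, so $m_1\ge\overline m\ge\mu$. By~\eqref{eq:value}, $\Delta=m_1-(1-\rho)\overline m$. Hence
\begin{equation}
\label{eq:m}
m=(1-\delta)m_1+\delta(1-\rho)\overline m\ge(1-\delta\rho)\mu.
\end{equation}
Consumer surplus is $\E v+\int_z^\infty B-c-m$, against $\E v+G-c-\mu$ in the benchmark. Since $B$ is log-concave and $B(0)=k/n$, it satisfies $B(z+u)\le(1-\rho)B(u)$ for $u\ge0$. So $\int_z^\infty B\le(1-\rho)G$, which gives the surplus bound. The bound on $G/\mu$ is the Cauchy--Schwarz inequality.
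\end{proof}

Returning to the model with exit, the second theorem shows that five cannot be replaced by four.

\begin{thm}
\label{thm:sharp}
Let firms discriminate, and let $f$ be log-concave with bounded support and $G<\mu$. If the support is shifted far enough above $c$, then for some $s>0$ and $\delta<1$ there is an equilibrium with strictly higher consumer surplus than the benchmark. For $n=2,3,4$, this applies to the triangular density $f(v)=2(\vh-v)$ on $[\vh-1,\vh]$.
\end{thm}

\begin{proof}
First ignore exit. Fix $z\in(0,\vh-\vl)$, evaluate $A,B,J,b$ at $z$, and set
\begin{gather*}
m_1=\frac AJ,\qquad m_2=\frac Bb,\qquad \Delta=m_1A-\frac{m_2B}{k},\\
p_i=c+m_i-\delta\Delta,\qquad s=z+m_1-m_2.
\end{gather*}
Lemma~\ref{lem:demand}(ii) gives $m_1\ge m_2$, so $s>0$. By construction, $y-x=z$, equation~\eqref{eq:value} holds, and both first order conditions hold. Up to a constant, each firm's objective is a margin times a log-concave demand. So the prices form an equilibrium.

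By~\eqref{eq:m}, as $\delta\to1$ the markup $m$ tends to $B(m_1+m_2/k)\le2B/J$. The ratio $J/B$ is the hazard rate of the bounded log-concave variable $w-v$, so it tends to infinity as $z\to\vh-\vl$. Choose $z$ and then $\delta$ so that $m<\mu-G$. Consumer surplus is then at least $\E v-c-m$, which exceeds $\E v+G-c-\mu$.

The prices, $s$ and $\delta$ do not depend on the location of the support. Shift it so that $\vl>\max\{y,c+\mu\}$. Every consumer then has at least two offers with positive payoff, both here and in the benchmark. No unilateral deviation causes exit, so both remain equilibria when exit is allowed.

For the triangular density and $n=4$,
\[
G=\frac23-\int_0^1(1-u^2)^4du=\frac{82}{315},\qquad \frac1\mu=48\int_0^1u^2(1-u^2)^2du=\frac{128}{35}.
\]
Thus $G<0.261<0.273<\mu$. With fewer firms, $G$ is smaller and $\mu$ is larger.
\end{proof}

The construction makes $m$ arbitrarily small for any number of firms, and $p_2\le p_1$. So Theorem~\ref{thm:main} does not come from prices having to rise. With five firms, a switching cost can remove almost the whole markup and still leave consumers worse off.

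\section{Extensions and discussion}
\label{sec:extensions}

\textbf{Rivals who react to market shares.}
Under uniform pricing, firms may condition prices on the shares of attached consumers, as in \cite{dube}. Let $f$ be continuous on $\mathbb R$ and let consumers be myopic. Consider a symmetric pure Markov perfect equilibrium whose price and value functions are differentiable at equal shares. Assume that there a firm's price weakly increases in its own share. Then Theorem~\ref{thm:main} holds at the equal-share steady state.

To see this, let $\Delta$ and $\sigma\ge0$ be the derivatives of a firm's value and price as it gains share equally from all rivals. By symmetry, each rival's price has derivative $-\sigma/k$. The first order condition is $Q=mg+m_1R$, and the case $B=0$ is as before. Let $B>0$. If $\gamma\le0$, then $m\ge Q/M\ge\ml$. If $\gamma>0$, then $m_1>0$ and the envelope theorem gives
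\[
0<(1-\delta)\Delta=mQ-\frac{nB}{k}m_1-\frac{\sigma}{nk}\left[m_1(J+b-K)+\gamma K\right].
\]
The bracket is nonnegative, so $m_1\le kmQ/(nB)$ and again $m\ge\ml$. Since $y=x+s$, the proof of Theorem~\ref{thm:main} applies.

\textbf{Logit demand.}
Applied work often gives each good, and also exit, an independent standard Gumbel shock. Then $g=A(1-Q)$, $J=AB$ and $b=B(1-B/k)$. Lemma~\ref{lem:demand}(ii) and $J\le b$ still hold, so Lemma~\ref{lem:floor} and the preceding extension give $m\ge\ml$.

Consumer surplus is now an increasing function of $Q$ alone, so $Q=Q_t$ at the equivalent price. Also $M=Q-A^2-B^2/k\le Q-Q^2/n=M_t$. With $\rho=1-nB/(kQ)\in(0,1)$, this gives $m\ge(1-\rho)\mu_t$, while
\[
\xi=\ln(1+k\rho)\ge\rho\ln n,\qquad \mu_t=\frac{1}{1-Q/n}<\frac nk.
\]
Since $\ln n>n/k$ for $n\ge4$, it follows that $m+\xi>\mu_t$. As $\mu_t$ decreases in $t$, four firms already ensure that consumers lose under logit demand.

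\textbf{One-shot markets.}
If $\delta=0$, a switching cost cannot raise output or total surplus for any $n\ge2$. Suppose $Q>Q_{p^*}$, which by Lemma~\ref{lem:floor} requires $x<p^*$. Lemma~\ref{lem:demand}(iii) gives $M\le Q/\mu_{p^*}$, and~\eqref{eq:foc} gives $Q\le mM$. So $m\ge\mu_{p^*}$, a contradiction. Among allocations with output at most $Q_{p^*}$, the benchmark has the highest total surplus.

Exit need not lower the price either. Take uniform pricing, $c=0$, valuations uniform on $[0,1]$ and $p+s<1$. Then $a=1$ and $b=k(1-s)$, so the first order condition is
\[
1-p(p+s)^k=p(n-ks).
\]
Its solution is $\sqrt2-1$ for every such $s$ if $n=2$, and strictly increases in $s$ if $n\ge3$. Theorem~4 of \cite{heinsalu} asserts a strict decrease in this case. The derivative used there omits the drop of the density to zero at the top of the support.

\textbf{Introductory offers.}
Consumers who start unattached receive a first-period discount, as in \cite{klemperer}. Suppose exit is impossible, firms discriminate, the first purchase involves no switching cost, and consumers also discount at $\delta>0$. The first-period price is then $c+\mu-\delta\Delta$. By~\eqref{eq:value} and the proof of Proposition~\ref{prop:covered}, lifetime consumer surplus exceeds its benchmark level by at most
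\[
\frac{\delta}{1-\delta}\left[\mu-\rho G-m+(1-\delta)\Delta\right]\le\frac{\delta\rho}{1-\delta}(\mu-G).
\]
This is negative for $n\ge5$, because $G/\mu$ increases in $n$ and exceeds one at $n=5$.

\textbf{Discussion.}
In symmetric markets with log-concave valuations, the case that switching costs help consumers is a case about four or fewer sellers. With five or more, exit and investment together do not cut stationary prices enough to pay for the lost choice.

The theorems compare a positive switching cost with none. They do not say that surplus falls monotonically in the cost. They also leave open asymmetric firms, persistent tastes, switching costs that differ across consumers, and mixed or nonstationary equilibria. Sharpness is proved for discriminating firms, so a smaller number may suffice under uniform pricing.

\end{document}
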